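# A Short Proof of the Power Penalty Error Bound for a Horizontal Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Huang, Luo and Chen showed that, under a positive definiteness assumption, the power penalty approximation of a Horizontal Linear Complementarity Problem (HLCP) has error $O(\lambda^{-k/2})$, where $\lambda$ is the penalty parameter and $1/k$ is the penalty exponent. Under the same assumption we give a proof of a few lines, which needs no preliminary estimate of the penalized solution. It gives the stronger bound $C_0(m/\lambda)^k$, where $C_0$ is explicit and independent of $\lambda$ and $k$, and $m$ is the maximum norm of the first block of the exact solution. The original theorem also asserts that the constant in $O(\lambda^{-k/2})$ is independent of $k$. That assertion needs a restriction: for a given $\lambda>1$ it is true if and only if $\lambda\ge m^2$.

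**Keywords:** Error bound, horizontal linear complementarity problem, monotonicity, power penalty method, variational inequality

## INTRODUCTION

This note concerns the following problem.

**Problem 1:** For given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, determine $x,y\in\mathbb R^n$ with

$$Ax-By=q,\qquad x\le 0,\qquad y\le 0,\qquad x^Ty=0. \tag{1}$$

The case $B=I$ is the usual linear complementarity problem, for which Wang and Yang (2008) analysed a power penalty method. Huang and Wang (2010) treated nonlinear problems, and Hu *et al.* adapted the method to Problem 1. The main theorem of Hu *et al.* (their Theorem 2) bounds the Euclidean error by $C\lambda^{-k/2}$ under Assumption A1 below. Their proof has three stages. It bounds the penalized solutions, then estimates the constraint violation by Hölder's inequality and equivalence of norms, and finally inserts a truncation of the penalized solution into a variational inequality.

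We replace all three stages by one observation. After an explicit shift of size $O(\lambda^{-k})$, the exact solution lies on the graph of the penalty function. The penalized solution lies on the same graph, so monotonicity compares the two directly.

The idea has antecedents. For $k=1$, the shift identity (6) below is the classical fixed-point relation of the method of multipliers (Rockafellar, 1973). The closest error analysis known to us is that of Chouly and Hild (2013, Section 3.3), for contact problems with $k=1$. They estimate the error through the exact multiplier, expanding the error product and treating its terms separately. Alphonse and Wachsmuth (2024, Proposition 2.14) use monotonicity of a penalty at a shifted point to prove convergence for the obstacle problem. Improved rates are also not new in themselves: Wang and Yang (2015) report one for bounded complementarity problems with Lipschitz, strongly monotone maps. Our contribution is the choice of shift that reduces the proof for every $k>0$ to one monotonicity inequality, together with the resulting constant.

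One correction to the original statement is necessary. Hu *et al.* assert that $C$ is independent of both $\lambda>1$ and $k>0$, and this is false in general (Example 1). Under A1, with $m=\|x\|_\infty$, we prove their bound for all $\lambda>1$ and $k>0$ with a constant independent of $\lambda$. We also prove it with a constant independent of both parameters for $\lambda\ge m^2$. For $1<\lambda<m^2$ we show that no constant independent of $k$ exists.

Throughout, inequalities, absolute values, powers and $[t]_+=\max\{t,0\}$ act on vectors componentwise, and $(x,y)$ denotes a column vector in $\mathbb R^{2n}$. The next section sets up the problems, and the one after it proves the estimates.

## THE PROBLEM AND ITS PENALTY FORMULATION

Fix $\beta\in\mathbb R$. Following Hu *et al.*, put $K=\{(u,v)\in\mathbb R^{2n}:v\le0\}$ and

$$F(x,y)=\begin{pmatrix}Ax-By-q\\ x-\beta(Ax-By-q)\end{pmatrix}.$$

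**Problem 2:** Determine $(x,y)\in K$ with

$$\big((u,v)-(x,y)\big)^TF(x,y)\ge0\qquad\text{for all }(u,v)\in K. \tag{2}$$

Their theorem is phrased in terms of Problem 2, so we include a proof of their reformulation.

**Proposition 1:** Problems 1 and 2 have the same solutions.

**Proof:** The choice $u=x-(Ax-By-q)$, $v=y$ in (2) forces $Ax-By=q$. Thus both problems require this equation and $y\le0$. Given these, $F(x,y)=(0,x)$, and (2) says that $(v-y)^Tx\ge0$ for all $v\le0$. Taking $v=y-e_i$, with $e_i$ the $i$th unit vector, gives $x_i\le0$. Taking $v=0$ then gives $x^Ty=0$. Conversely, (1) implies $(v-y)^Tx=v^Tx\ge0$ for all $v\le0$. ∎

For $\lambda>0$ and $k>0$, define the penalty function

$$g(t)=\lambda[t]_+^{1/k}.$$

It is continuous and nondecreasing in each component. (The exponent $1/k$ is the one used in the convergence proofs of Hu *et al.*)

**Problem 3:** Determine $(x_\lambda,y_\lambda)\in\mathbb R^{2n}$ with $F(x_\lambda,y_\lambda)+(0,g(y_\lambda))=0$, that is,

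$$Ax_\lambda-By_\lambda=q,\qquad -x_\lambda=g(y_\lambda). \tag{3}$$

## CONVERGENCE ANALYSIS

We work under the assumption of Hu *et al.*, with $\beta$ in $F$ chosen accordingly.

**A1:** For some $\beta\in\mathbb R$ and $\alpha>0$, the matrix

$$H=\begin{pmatrix}A&-B\\ I-\beta A&\beta B\end{pmatrix}$$

satisfies $z^THz\ge\alpha\|z\|_2^2$ for every $z\in\mathbb R^{2n}$.

**Remark 1:** A variational inequality for a continuous, strongly monotone map on a nonempty closed convex subset of $\mathbb R^N$ has exactly one solution (Facchinei and Pang, 2003, Theorem 2.3.3). Since $F(z)=Hz+F(0)$ and $g$ is monotone, under A1 this applies to $F$ on $K$ and to $F+(0,g)$ on $\mathbb R^{2n}$. Hence Problems 2 and 3 are uniquely solvable. The estimates below do not otherwise use this result.

Let $(x,y)$ and $(x_\lambda,y_\lambda)$ solve Problems 2 and 3, and write

$$E=\|(x_\lambda,y_\lambda)-(x,y)\|_2,\qquad m=\|x\|_\infty,\qquad C_0=\sqrt n/\alpha .$$

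Neither $m$ nor $C_0$ depends on $\lambda$ or $k$.

**Theorem 1:** Assume A1. For all $\lambda>0$ and $k>0$,

$$E\le C_0\left(\frac m\lambda\right)^k. \tag{4}$$

In particular,

$$E\le \frac{C_0m^k}{\lambda^{k/2}}\quad\text{if }\lambda\ge1,\qquad\qquad E\le\frac{C_0}{\lambda^{k/2}}\quad\text{if }\lambda\ge m^2. \tag{5}$$

**Proof:** Put $w=(|x|/\lambda)^k$. By (1), for each $i$ either $x_i<0$ and $y_i=0$, or $x_i=w_i=0$ and $y_i\le0$. In both cases the $i$th component of the following identity holds:

$$-x=g(y+w). \tag{6}$$

Let $\xi=x_\lambda-x$ and $\eta=y_\lambda-y$. By (3) and (6), $-\xi=g(y_\lambda)-g(y+w)$. Since $g$ is nondecreasing, $\xi^T(\eta-w)\le0$. Also $A\xi=B\eta$, so $H(\xi,\eta)=(0,\xi)$. Hence A1 and the Cauchy–Schwarz inequality give

$$\alpha E^2\le\xi^T\eta\le\xi^Tw\le E\,\|w\|_2 .$$

As $\|w\|_2\le\sqrt n\,(m/\lambda)^k$, this proves (4), and (5) follows at once. ∎

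**Remark 2:** The number $m$ can be bounded in terms of the data. For $z=(x,y)$, (1) gives $Hz=(q,\,x-\beta q)$ and then $\alpha\|z\|_2^2\le z^THz=(x-\beta y)^Tq$. Therefore $m\le\sqrt{1+\beta^2}\,\|q\|_2/\alpha$.

This completes the proof of the error bound. The next result is not needed for it. It shows that neither the restriction $\lambda\ge m^2$ in (5) nor the order in (4) can be improved.

**Theorem 2:** Assume A1.

(a) Fix $\lambda>1$. There is a constant $C>0$ with $E\le C\lambda^{-k/2}$ for all $k>0$ if and only if $\lambda\ge m^2$.

(b) Fix $k>0$. Then $\liminf_{\lambda\to\infty}\lambda^kE\ge m^k$. Thus $E$ has exact order $\lambda^{-k}$ unless $x=0$, in which case $E=0$.

**Proof:** Since $y\le0$, every component of $[y_\lambda]_+$ is at most $E$. So (3) gives $\|x_\lambda\|_\infty\le\lambda E^{1/k}$, and the triangle inequality yields

$$m\le E+\lambda E^{1/k}. \tag{7}$$

In (a), sufficiency is (5). Conversely, if $C$ exists, then (7) gives $m\le C\lambda^{-k/2}+C^{1/k}\sqrt\lambda$. Letting $k\to\infty$ gives $m\le\sqrt\lambda$.

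In (b), $E\to0$ by (4), so (7) gives $\liminf_{\lambda\to\infty}\lambda E^{1/k}\ge m$. The last assertion follows from this and (4). ∎

**Example 1:** Take $n=1$, $A=B=\beta=1$ and $q=-4$. Then $z^THz=z_1^2-z_1z_2+z_2^2\ge\frac12\|z\|_2^2$, so A1 holds. The solution is $(x,y)=(-4,0)$. For $\lambda=2$, (7) reads $4\le E+2E^{1/k}$, which forces $E>1$ for every $k$. No bound $E\le C\,2^{-k/2}$ with $C$ independent of $k$ is therefore possible.

**Remark 3:** In the argument of Hu *et al.*, the dependence on $k$ enters after their inequality (17). That inequality bounds $\lambda\|[y_\lambda]_+\|_{1+1/k}^{1/k}$ by a constant, and this constant must then be raised to the power $k$.

## CONCLUSION

Under A1, the error bound of Hu *et al.* follows from the shift identity (6), monotonicity of the penalty and one application of the Cauchy–Schwarz inequality. The same argument improves the order from $\lambda^{-k/2}$ to the sharp $\lambda^{-k}$. It gives the original bound with a constant independent of $k$ for exactly those $\lambda>1$ at which such a constant exists, namely $\lambda\ge\|x\|_\infty^2$.

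## REFERENCES

Alphonse, A. and G. Wachsmuth, 2024. Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029.

Chouly, F. and P. Hild, 2013. On convergence of the penalty method for unilateral contact problems. *Appl. Numer. Math.*, 65: 27-40. arXiv:1204.4136.

Facchinei, F. and J.S. Pang, 2003. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer-Verlag, New York.

Hu, X., C. Huang, A. Luo and H. Chen. A power penalty approach to a horizontal linear complementarity problem. Research article.

Huang, C. and S. Wang, 2010. A power penalty approach to a nonlinear complementarity problem. *Oper. Res. Lett.*, 38: 72-76.

Rockafellar, R.T., 1973. The multiplier method of Hestenes and Powell applied to convex programming. *J. Optim. Theory Appl.*, 12: 555-562.

Wang, S. and X.Q. Yang, 2008. A power penalty method for linear complementarity problems. *Oper. Res. Lett.*, 36(2): 211-214.

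Wang, S. and X.Q. Yang, 2015. A power penalty method for a bounded nonlinear complementarity problem. *Optimization*, 64(11): 2377-2394.
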